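# At Polynomial Budgets, UCB Labels Attain the Optimal Value Order √d, While Sampling the Maximizer Fails at Fixed Lengthscales

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based Bayesian optimization is motivated by the posterior distribution of the maximizer $x^\star$, yet it is trained on labels $\mu_n+\rho\sigma_n$ with a constant $\rho$. We show that these two targets behave very differently in high dimension.

Let the objective be drawn from a known centered, unit-variance Gaussian process on the $d$-dimensional unit cube, with a squared exponential or Matérn ($\nu>2$) kernel of lengthscale at most $\sqrt d$. Let the noise be Gaussian with variance $\sigma^2\ge0$. Suppose that, up to an inverse-polynomial tolerance, no past query and no change of one coordinate improves the label of the next query. Then the queries reach expected value $\Omega(\sqrt d)$ after $d+\sigma^2d^2$ evaluations. This covers GP-UCB with any constant positive coefficient, and any generative proposal followed by a polynomial-cost safeguard.

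This order is optimal. For $1\le p\le\sqrt d/\log d$, no algorithm with $d^p$ evaluations exceeds $O(\sqrt{d\log(1+p)})$ in expectation.

In contrast, at a fixed lengthscale there is $\alpha>0$ such that, for large $d$ and $N\le\exp(d^\alpha)$ evaluations, every algorithm leaves the posterior of $x^\star$ within $\exp(-d^\alpha)$ of its prior in expected Wasserstein distance. The best query of exact Thompson sampling then has expected value at most $\sqrt{2\log N}+o(1)$.

## 1 Introduction

Many design problems require solving
$$\max_{x\in\mathcal X}f(x),\qquad \mathcal X\subset\mathbb R^d,$$
from a limited number of noisy evaluations. Bayesian optimization (BO) models $f$ by a Gaussian process (GP) and lets the posterior choose each evaluation. Thompson sampling (TS) and entropy search do so through the posterior distribution of the maximizer $x^\star$, which is costly to sample.

Zheng, Wang, Ng and Zhou [1] propose to approximate this distribution with a conditional diffusion model. Their method, Diffusion-based Mode Seeking (DMS), trains on "balance-aware" labels $\mu_n+\rho\sigma_n$ with $\rho=1$. It performs well up to $d=50$ with $O(d)$ evaluations. Their error bound, however, contains the term $(\log n)^{d+1}/\sqrt n$, which is small only for $n$ exponential in $d$. They leave guarantees for the sequential procedure open.

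This raises three questions. What do such labels achieve with a budget polynomial in $d$? Could another method do better? Would an exact sampler of $x^\star$ do as well?

Earlier results do not settle these questions. Global regret bounds for GP-UCB and TS [2, 3] treat $d$ as fixed, and the UCB bounds need a growing coefficient. Experiments show that standard BO can succeed in high dimension and link this to local search [4, 5]. Convergence to stationary points is known for purpose-built local methods [6, 7, 8], but stationarity does not determine the value reached. Wu et al. [6] ask how good local solutions on GP sample paths are, and answer experimentally. Work on random landscapes [9, 10, 11] studies algorithms that use derivatives or satisfy a stability condition, whereas BO uses noisy values with arbitrary adaptivity. Finally, TS is known to fail with infinitely many independent arms [12], and to suffer from candidate discretization in high dimension [13]. Neither fact concerns exact TS on a smooth field.

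We make four contributions. The last three assume a known squared exponential (SE) or Matérn ($\nu>2$) prior on the unit cube.

1). For every GP prior with variance at most one, we prove a dimension-free inequality for rules whose new label is not below the labels of past queries. It bounds the uncertainty at the queries by the value gained (Theorem 1).

2). If the new label is also nearly maximal along each coordinate, and the lengthscale is at most $\sqrt d$, then $d+\sigma^2d^2$ evaluations give expected value $\Omega(\sqrt d)$ (Theorem 2).

3). With $d^p\le e^{\sqrt d}$ evaluations, $p\ge1$, every algorithm has expected value $O(\sqrt{d\log(1+p)})$. This order is attained when $p\ge2$, $\sigma\le1$ and the lengthscale is at most one (Theorem 3).

4). At a fixed lengthscale and for large $d$, the law of $x^\star$ barely moves during $\exp(d^\alpha)$ evaluations. Rules that choose among its samples obey the same upper bound as random search (Theorem 4).

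To our knowledge, Theorems 2 and 3 are the first proof that a standard acquisition rule attains, under these priors, a dimension-independent fraction of the best value available at a polynomial budget.

Section 2 fixes the model, Section 3 describes the rules covered, and Section 4 states the theorems. Section 5 concludes. The appendices contain the limitations and all proofs.

## 2 Background

### 2.1 Gaussian Process

Let $f\sim\mathcal{GP}(0,k)$. We observe $y_n=f(x_n)+\epsilon_n$, with independent $\epsilon_n\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. An algorithm chooses $x_{n+1}$ from the data $\mathcal D_n$ and independent randomness. The $\sigma$-field $\mathcal F_n$ contains $\mathcal D_n$, the randomness used so far, and $x_{n+1}$. We write $\mathbb E_n$ for expectation given $\mathcal F_n$.

Let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation, and set
$$s_n=\sigma_n(x_{n+1}),\qquad \tau_n=\frac{s_n^2}{s_n^2+\sigma^2},$$
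with $0/0=0$. Let $\Phi(x)=k(\cdot,x)$ be the feature map into the reproducing kernel Hilbert space $\mathcal H$. Starting from $\mu_0=0$ and $B_0=0$, the posterior update is
$$u_n=\frac{(I-B_n)\Phi(x_{n+1})}{\sqrt{s_n^2+\sigma^2}},\qquad \mu_{n+1}=\mu_n+\zeta_{n+1}u_n,\qquad B_{n+1}=B_n+u_n\otimes u_n. \tag{1}$$
Here $\zeta_{n+1}$ is standard normal given $\mathcal F_n$, and $\sigma_n^2(x)=\langle\Phi(x),(I-B_n)\Phi(x)\rangle$. We have $0\preceq B_n\preceq I$ and $\|u_n\|^2\le\tau_n\le1$.

### 2.2 Labels and Conditional Diffusion Models

For a constant $\rho>0$, the balance-aware label is
$$\widehat f_n(x)=\mu_n(x)+\rho\sigma_n(x).$$
GP-UCB with coefficient $\rho$ queries a maximizer of $\widehat f_n$. DMS improves quasi-random inputs by a few ascent steps on $\widehat f_n$ and fits a diffusion model to the labeled points. It conditions this model on the largest label and queries a mode of the generated samples.

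We write $P_n$ for the law of $x^\star$ given $\mathcal D_n$. Exact TS draws $x_{n+1}$ from $P_n$.

## 3 Methodology

### 3.1 Admissible Queries

The analysis needs only two comparisons of labels.

**Definition 1.** Let $0\le\varepsilon\le1$. A rule is *$\varepsilon$-admissible* if, for every $n\ge1$,

- **(A1)** $\widehat f_n(x_{n+1})\ge\widehat f_n(x_i)-\varepsilon$ for all $i\le n$;
- **(A2)** $\widehat f_n(x_{n+1})\ge\widehat f_n(z)-\varepsilon$ for all $z\in\mathcal X$ that differ from $x_{n+1}$ in one coordinate.

GP-UCB is $0$-admissible. DMS is $\varepsilon$-admissible if the labels of its outputs are within $\varepsilon$ of $\max\widehat f_n$.

### 3.2 A Safeguard for Generative Proposals

Any proposal can be made admissible without global optimization.

**Algorithm 1 (one safeguarded round, $\varepsilon>0$).**

1. Obtain a proposal in $\mathcal X$, for example from DMS.
2. Let $x$ have the largest label among the proposal and $x_1,\dots,x_n$.
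3. Place a grid of mesh $\varepsilon/(2\|\mu_n\|+2\rho)$ on each coordinate segment of $\mathcal X$ through $x$. If a grid point has label above $\widehat f_n(x)+\varepsilon/2$, move $x$ there and repeat this step.
4. Evaluate $f$ at $x_{n+1}=x$.

Under Assumption 1 below, both the absolute value and the Lipschitz constant of $\widehat f_n$ are at most $\|\mu_n\|+\rho$. So Step 3 terminates at an $\varepsilon$-admissible point. Since $\mathbb E\|\mu_n\|^2\le n$, the expected number of label computations is polynomial in $d$, $n$, $1/\varepsilon$ and the side length of $\mathcal X$.

## 4 Theoretical Analysis

**Notations.** Except in Theorem 1, we take $d\ge3$ and $\mathcal X=[0,L]^d$ with unit lengthscale. This is equivalent to the unit cube with lengthscale $1/L$. Positive constants $c,C$ may change between lines. They depend only on the law of $\xi$ below and, in Theorem 2, on $\rho$.

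**Assumption 1.** The kernel is $k(x,x')=\mathbb E\exp(-\xi\|x-x'\|^2/2)$ for a random variable $\xi>0$ whose law does not depend on $d$. Moreover $\mathbb E\xi=1$, $\mathbb E\xi^2<\infty$, and $\mathbb P(\xi<t)\le Ce^{-c/t}$ for $t>0$.

The SE kernel has $\xi=1$. The Matérn kernel with $\nu>2$ has $\xi=(\nu-1)/G$, where $G\sim\mathrm{Gamma}(\nu,1)$. We take $f$ to be continuous and defined on all of $\mathbb R^d$.

**Theorem 1 (value gained bounds uncertainty).** Let $\mathcal X$ be any domain and $k$ any kernel with $k(x,x)\le1$. If (A1) holds, then for all $N\ge1$,
$$\mathbb E f(x_{N+1})\ \ge\ c_\rho\,\mathbb E\sum_{n=1}^{N-1}s_n\tau_n\mathbf 1\{s_n\sqrt{\tau_n}\ge\varepsilon\}-\rho-2. \tag{2}$$
Consequently, with $\Gamma=1+\mathbb E\sup_{\mathcal X}f$,
$$\frac1N\sum_{n=1}^N\mathbb E\big|f(x_{n+1})-\widehat f_n(x_{n+1})\big|\le C_\rho\Big[\frac\Gamma N+\Big(\frac{\sigma^2\Gamma}N\Big)^{1/3}+\varepsilon+\sqrt{\sigma\varepsilon}\Big]. \tag{3}$$
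The positive constants $c_\rho,C_\rho$ depend only on $\rho$.

**Remark 1.** Inequality (3) is a Bayesian counterpart, along the actual queries, of the label error $\mathcal E_1$ in [1]. Under Assumption 1, $\Gamma\le C\sqrt{d\log(2+L\sqrt d)}$, so the dependence on $d$ is polynomial.

**Theorem 2 (admissible rules reach order $\sqrt d$).** Under Assumption 1, let $\max\{1,L^{-2}\}\le\Lambda\le d$. Suppose that
$$N\ge\Lambda+\sigma^2\Lambda^2,\qquad \varepsilon\le c\,(\Lambda+\sigma^2\Lambda^2)^{-1/2}.$$
Then every $\varepsilon$-admissible rule satisfies
$$\mathbb E f(x_{N+1})\ge c\sqrt\Lambda-C.$$
In particular, one may take $\Lambda=d$ whenever $L\ge d^{-1/2}$.

**Definition 2.** Let $V(N)$ be the supremum of $\mathbb E\max_{\mathcal X}\mu_N$ over all algorithms. It is the best expected value of a point recommended after $N$ evaluations, with unlimited computation.

**Theorem 3 (the value of a budget).** Under Assumption 1, let $1\le p\le\sqrt d/\log d$ and $N=\lfloor d^p\rfloor$.

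(a) For all $L>0$ and $\sigma\ge0$, we have $V(N)\le C\sqrt{d\log(1+p)}$.

(b) If $p\ge2$, $L\ge1$ and $\sigma\le1$, then $V(N)\ge c\sqrt{d\log(1+p)}-C$.

**Remark 2.** Fix $\rho$ and $p$, and let $L\ge d^{-1/2}$. For large $d$ and $d+\sigma^2d^2\le N\le d^p$, GP-UCB therefore attains a constant fraction of $V(N)$. So does Algorithm 1 with the tolerance of Theorem 2. Also $V(N)\le\sqrt N$, because $\mathbb E\|\mu_N\|^2\le N$. Hence for $\sigma=0$ and $L\ge1$, Theorem 2 gives the optimal order for $N\le d$ as well.

**Theorem 4 (the law of the maximizer barely moves).** Under Assumption 1, fix $\eta>0$. There are $\alpha\in(0,1/2]$ and $d_0$, depending only on $\eta$ and the law of $\xi$, with the following property. Let $d\ge d_0$, $d^{\eta-1/2}\le L\le d$, $\sigma\ge0$ and $1\le N\le\exp(d^\alpha)$.

(a) Every algorithm satisfies $\mathbb E\,\mathrm W_1(P_N,P_0)\le\exp(-d^\alpha)$, where $\mathrm W_1$ is the Euclidean Wasserstein distance.

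(b) Suppose each $x_{n+1}$ lies within distance $d^\alpha$ of one of $S\le e^{d/2}$ samples from $P_n$. The choice may otherwise depend on the data in any way. Then
$$\max_{n\le N}\mathbb Ef(x_n)\le\exp(-d^\alpha),\qquad \mathbb E\max_{n\le N}f(x_n)\le\sqrt{2\log N}+\exp(-d^\alpha).$$

**Remark 3.** Take $L=1$ and a constant noise level. Admissible rules with small tolerance reach order $\sqrt d$ in $O(d^2)$ evaluations. Exact TS needs more than $\exp(d^\alpha)$ evaluations, and so does any rule that selects the most central of $e^{d/2}$ exact samples. In this regime, replacing the labels of [1] by a perfect sampler of $x^\star$ would be harmful.

## 5 Conclusion

For known SE and Matérn ($\nu>2$) priors at a fixed lengthscale, the expected global maximum has order $\sqrt{d\log d}$, while polynomial budgets can reach only order $\sqrt d$. Constant-coefficient UCB labels reach that order once two inexpensive comparisons are enforced. Selecting among exact samples of $x^\star$ does not, because the data have almost no effect on its law.

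## Appendix A: Limitations

The prior is known and correctly specified. Optimality refers to the order of the expected value above the prior mean, not to regret. We do not claim that the budget $\sigma^2d^2$ is minimal.

We do not analyze network training or prove that unmodified DMS is admissible. The guarantee comes from the labels and the safeguard.

Theorem 4 excludes lengthscales of order $\sqrt d$. Its part (b) does not cover queries far from all samples, which entropy search, the exact mode of $P_n$, or averaging may produce.

## Appendix B: Proofs of the Theorems

The lemmas stated here are proved in Appendix C.

Under Assumption 1, $\|\Phi(x)\|=1$, the vectors $\partial_j\Phi(x)$ are orthonormal, and $\|\partial_j^2\Phi(x)\|=K:=(3\mathbb E\xi^2)^{1/2}$. With $r=\|x-x'\|$ and $c_0^2=2\mathbb E(1-e^{-\xi/2})$,
$$c_0\min\{r,1\}\le\|\Phi(x)-\Phi(x')\|\le r,\qquad k(x,x')\le\mathbb P(\xi<1/r)+e^{-r/2}\le Ce^{-cr}. \tag{4}$$

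We use three standard facts about a centered Gaussian process $g$; see [14, 19].

- **(G1) Dudley and Sudakov–Fernique.** Suppose $\operatorname{Var}g(x)\le1$ and $\operatorname{Var}(g(x)-g(x'))\le\|x-x'\|^2$. On a ball with center $z$ and radius $R$, we have $\mathbb E\sup g\le C\sqrt{d\log(2+R)}$ and $\mathbb E\sup|g-g(z)|\le2R\sqrt d$.
- **(G2) Concentration.** If all variances are at most $v$, then $\sup g$ and $\sup|g|$ are sub-Gaussian about their means with variance proxy $v$.
- **(G3) Sudakov.** If $M$ points have pairwise increment standard deviations at least $a$, then $\mathbb E\max g\ge ca\sqrt{\log M}$.

Fact (G1) applies to $f$ and, given $\mathcal F_n$, to $f-\mu_n$. We also use that a set of volume $v$ contains at least $v\,(d/(2\pi e))^{d/2}$ points at mutual distance at least one.

### B.1 Proof of Theorem 1

A queried point has a chance of keeping a higher label at all later times, whatever the algorithm does next.

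**Lemma 1.** For $n<N$, let $J_n=\min_{n<m\le N}\widehat f_m(x_{n+1})-\widehat f_n(x_{n+1})$. For every algorithm and every kernel with $k(x,x)\le1$,
$$\mathbb P\big(J_n\ge2s_n\sqrt{\tau_n}\mid\mathcal F_n\big)\ge c_\rho\sqrt{\tau_n}.$$
Moreover, $\mathbb E\min_{m\le N}\mu_m(x_1)\ge-1$.

Running minima of indices [15] and non-crossing probabilities [16] have been used for independent arms. To handle correlation, we take the *future* minimum of the best label:
$$U_m=\max_{i\le m}\widehat f_m(x_i),\qquad W_n=\min_{n\le m\le N}U_m.$$
The sequence $W_n$ is nondecreasing. For $n<m\le N$, (A1) gives
$$U_m\ge\widehat f_m(x_{n+1})\ge\widehat f_n(x_{n+1})+J_n\ge U_n-\varepsilon+J_n\ge W_n-\varepsilon+J_n.$$
Hence $W_{n+1}-W_n\ge(J_n-\varepsilon)_+$.

When $s_n\sqrt{\tau_n}\ge\varepsilon$, Lemma 1 gives $\mathbb E_n(J_n-\varepsilon)_+\ge c_\rho s_n\tau_n$. It also gives $\mathbb EW_1\ge-1$. Finally, by (A1),
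$$\mathbb Ef(x_{N+1})=\mathbb E\mu_N(x_{N+1})\ge\mathbb EW_N-\varepsilon-\rho.$$
Summing the increments of $W_n$ proves (2).

For (3), let $g_n$ be the summand in (2). Considering the cases $s_n\ge\sigma$ and $s_n<\sigma$ gives
$$s_n\le2g_n+(2\sigma^2g_n)^{1/3}+2\varepsilon+2\sqrt{\sigma\varepsilon}.$$
By (2) at horizon $N+1$, we have $\sum_{n=1}^N\mathbb Eg_n\le C_\rho\Gamma$. Now apply Jensen's inequality and $\mathbb E_n|f(x_{n+1})-\widehat f_n(x_{n+1})|\le(1+\rho)s_n$. ∎

### B.2 Proof of Theorem 2

While little has been learned, some partial derivative remains uncertain. Condition (A2) then keeps $s_n$ from being small, and Theorem 1 turns this into value.

Set
$$c_1=\frac{\rho}{128K(1+\rho)},\qquad h=\frac{32c_1}{\sqrt\Lambda},\qquad \kappa=\min\Big\{\frac{\rho^2}{80},\frac{c_1^2}2\Big\},\qquad\lambda=\kappa\Lambda.$$
Then $h\le L/4$ and $\kappa\le1/20$. Take the constant in the condition on $\varepsilon$ to be at most $\min\{2\rho c_1,c_1^2\}$. If $\lambda<2$, the claim follows from (2) by enlarging $C$. So assume $\lambda\ge2$.

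Let $T_n=\sum_{i=0}^{n-1}\tau_i$. Let $\theta$ be the first $n$ with $T_n\ge\lambda$ or $\|\mu_n\|^2\ge4\lambda$.

*Step 1: a lower bound on $s_n$.* Fix $1\le n<\theta$ and put $x=x_{n+1}$. By orthonormality of the $\partial_j\Phi(x)$,
$$\sum_{j=1}^d\Big[(\partial_j\mu_n(x))^2+\langle\partial_j\Phi(x),B_n\partial_j\Phi(x)\rangle\Big]\le\|\mu_n\|^2+\operatorname{tr}B_n\le5\kappa d.$$
So some $j$ satisfies $|\partial_j\mu_n(x)|\le\rho/4$ and $\|(I-B_n)^{1/2}\partial_j\Phi(x)\|\ge1/2$.

One of the points $z=x\pm he_j$ lies in $\mathcal X$. The first-order Taylor expansion of $\Phi(z)$ has remainder of norm at most $Kh^2/2$. Therefore
$$\mu_n(z)\ge\mu_n(x)-\frac{\rho h}4-\frac{Kh^2}2\|\mu_n\|,\qquad \sigma_n(z)\ge\frac h2-s_n-\frac{Kh^2}2.$$
Since $\|\mu_n\|\le\sqrt\Lambda$, (A2) yields
$$2\rho s_n+\varepsilon\ge\frac{\rho h}4-\frac{Kh^2}2(1+\rho)\sqrt\Lambda=\frac{\rho h}8.$$
As $\varepsilon\le\rho h/16$, we obtain
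$$s_n\ge\frac{c_1}{\sqrt\Lambda},\qquad \tau_n\ge\frac{c_1^2}{1+\sigma^2\Lambda},\qquad s_n\sqrt{\tau_n}\ge\varepsilon. \tag{5}$$

*Step 2: stopping.* If $\theta>N$, then (5) and $N-1\ge N/2$ give $T_N\ge c_1^2\Lambda/2\ge\lambda$, a contradiction. So $\theta\le N$.

By (1), $\|\mu_n\|^2-T_n$ is a supermartingale. Hence $\mathbb E\|\mu_\theta\|^2\le\lambda+1\le2\lambda$. With probability at least $1/2$ we thus have $\|\mu_\theta\|^2<4\lambda$. On that event $T_\theta\ge\lambda$, so $\sum_{n=1}^{\theta-1}\tau_n\ge\lambda-1\ge\lambda/2$.

By (5), the expected sum in (2) is at least $c_1\lambda/(4\sqrt\Lambda)=c_1\kappa\sqrt\Lambda/4$. ∎

### B.3 Proof of Theorem 3

The upper bound rests on showing that $N$ observations explain a substantial part of the variance only on a small set. Define
$$b_n(x)=\sqrt{1-\sigma_n^2(x)}=\|B_n^{1/2}\Phi(x)\|,\qquad A_n(\delta)=\{x\in\mathbb R^d:b_n(x)\ge\delta\}.$$
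The function $b_n$ is 1-Lipschitz, nondecreasing in $n$, and $\mathcal F_{n-1}$-measurable.

In Lemmas 2–4, assume $1\le p\le\sqrt d/\log d$ and $N\le d^p$. Put $q=p\log d$ and $\|M\|_q=(\operatorname{tr}M^q)^{1/q}$. Let $\phi(t)=(2/\pi)^{1/4}e^{-(\cdot-t)^2}\in L^2(\mathbb R)$, so that $\langle\phi(t),\phi(t')\rangle=e^{-(t-t')^2/2}$. For $x\in\mathbb R^d$, let $\phi_d(x)$ be the tensor product of $\phi$ over the coordinates of $x$.

**Lemma 2.** Let $M$ be a positive semidefinite operator with $\|M\|_q<\infty$.

(a) Suppose $M$ acts on $\mathcal H_1\otimes\mathcal H_2$. For a unit vector $v\in\mathcal H_1$, define $M_v$ on $\mathcal H_2$ by $\langle w,M_vw'\rangle=\langle v\otimes w,M(v\otimes w')\rangle$. There is $\widetilde M\succeq0$ on $\mathcal H_1$ such that $\|\widetilde M\|_q=\|M\|_q$ and $\|M_v\|_q\le\langle v,\widetilde Mv\rangle$ for every such $v$.

(b) If $M$ acts on $L^2(\mathbb R)^{\otimes d}$, then
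$$\int_{\mathbb R^d}\langle\phi_d(x),M\phi_d(x)\rangle^d\,dx\le\big(C\sqrt{p/d}\,\|M\|_q\big)^d.$$

Tensorization of this type is known for coherent-state measurements in quantum information [17]. We give a direct proof, together with the estimate needed at these exponents.

**Lemma 3.** For $n\le N$ and $0<\delta\le1$, the set $A_n(\delta)$ can be covered

(a) by $(C\sqrt p\,\delta^{-4})^d$ balls of radius $\delta$;

(b) by $3N/\delta^2$ balls of radius $C\log(3N/\delta^2)$.

**Lemma 4.** Let $Y$ be the least number such that $|\mu_n(x)|\le Y\sqrt{b_n(x)}$ for all $n\le N$ and $x\in\mathbb R^d$. For every algorithm and every $v\ge0$,
$$\mathbb P\big(Y^2>C(d\log(1+p)+v)\big)\le e^{-v}.$$

Since $b_N\le1$, Lemma 4 proves Theorem 3(a).

For part (b), let $p_0$ be a large constant. If $2\le p<p_0$, apply Theorem 2 with $\rho=1$, $\varepsilon=0$ and $\Lambda=d/2$.

For $p\ge p_0$ we use low-degree estimation, as in [18]. Put $D=\lfloor p/4\rfloor$ and $R=c_0\sqrt D/8$. Draw the queries independently and uniformly from $Q=[0,R/\sqrt d]^d\subset\mathcal X$.

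Expand $f$ in the cosine basis $(\psi_m)_{m\in\mathbb N_0^d}$, orthonormal for the uniform law on $Q$. The corresponding Neumann eigenvalues are $\pi^2d\|m\|^2/R^2$, and $\mathbb E\|\nabla f(x)\|^2=d$. So the coefficients with $\sum_jm_j>D$ have total expected square at most $R^2/(\pi^2D)$.

There are at most $(d+1)^D\le d^{p/2}$ other coefficients. Each is estimated by $N^{-1}\sum_iy_i\psi_m(x_i)$ with mean squared error at most $(1+\sigma^2)/N$. The posterior mean is at least as accurate as this estimator. Hence, for some fixed design, the average of $\sigma_N^2$ over $Q$ is at most
$$\frac{R^2}{\pi^2D}+4d^{-p/2}\le\frac{c_0^2}{32}.$$

Thus $\sigma_N\le c_0/4$ on at least half of $Q$. This part contains at least $\frac12(R/\sqrt{2\pi e})^d$ points at mutual distance at least one. For the fixed design, $\mu_N$ is a centered Gaussian process. Its increments between these points have variance at least $c_0^2-(c_0/2)^2$. For $p_0$ large enough, (G3) gives $\mathbb E\max_{\mathcal X}\mu_N\ge c\sqrt{d\log(1+p)}$. ∎

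### B.4 Proof of Theorem 4

The next lemma uses an independent perturbation, a standard device for studying near-maximizers [19]. It also shows that $x^\star$ is almost surely unique.

**Lemma 5.** For $\gamma>0$ and $0<r\le1$,
$$\mathbb P\big(\exists x\in\mathcal X:\ \|x-x^\star\|\ge r,\ f(x)\ge f(x^\star)-\gamma\big)\le C\gamma r^{-2}\,\mathbb E\max_{\mathcal X}f.$$

Put $T=\exp(d^\alpha)$, $\delta=T^{-8}$ and $p=d^\alpha/\log d$. Throughout, $d$ is large, so Lemmas 3 and 4 apply.

*Step 1: the maximizer is far from the explored set.* Let $A^+$ be the closed $d^\alpha$-neighborhood of $A_N(\delta)$. By Lemma 3(b), it is covered by $3T^{17}$ balls of radius $Cd^\alpha$, determined by the data.

Apply (G1), (G2) and a union bound to $f-\mu_N$ given $\mathcal F_N$. Bound $\mu_N$ by Lemma 4 with $v=d$. With probability at least $1-2e^{-d}$,
$$\sup_{A^+}f\le C\sqrt{d(1+\alpha\log d)},$$
where $C$ does not depend on $\alpha$.

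On the other hand, $\mathcal X$ contains $(cd^\eta)^d$ points at mutual distance at least one. By (4), (G2) and (G3), we have $\max_{\mathcal X}f\ge c\sqrt{\eta d\log d}$ with probability at least $1-e^{-d}$. Choosing $\alpha$ small enough gives
$$\mathbb P(x^\star\in A^+)\le3e^{-d}. \tag{6}$$

*Step 2: part (b).* A sample from $P_n$ has the same joint law with $\mathcal D_n$ as $x^\star$. Since $A_n(\delta)\subset A_N(\delta)$, (6) shows that the sample is within $d^\alpha$ of $A_n(\delta)$ with probability at most $3e^{-d}$. A union bound gives
$$\mathbb E\max_{n<N}b_n(x_{n+1})\le\delta+3NSe^{-d}.$$
Lemma 4 gives $\mathbb EY^2\le Cd^2$. By Cauchy–Schwarz,
$$\mathbb E\max_{n<N}|\mu_n(x_{n+1})|\le Cd\,(\delta+3NSe^{-d})^{1/2}\le1/T.$$
Each residual $f(x_{n+1})-\mu_n(x_{n+1})$ is conditionally centered Gaussian with variance at most one. The maximum of these $N$ residuals has mean at most $\sqrt{2\log N}$. Both claims follow.

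*Step 3: part (a).* Take fresh independent standard normals $\tilde\zeta_i$, and set
$$\tilde\mu=\sum_{i=0}^{N-1}\tilde\zeta_{i+1}u_i,\qquad \tilde f=f-\mu_N+\tilde\mu.$$
Given $\mathcal F_N$, the process $\tilde f$ has the prior law. So $x^\star$ and the maximizer $\tilde x$ of $\tilde f$ form a coupling of $P_N$ and $P_0$.

The argument of Step 1 gives $\mathbb P(\tilde x\in A^+)\le3e^{-d}$. Lemma 4 also applies to $\tilde\mu$, which given $\mathcal F_N$ is distributed as the posterior mean of a fixed design. Hence, outside an event of probability $Ce^{-d}$, both $|\mu_N|$ and $|\tilde\mu|$ are at most $Cd\sqrt\delta$ at $x^\star$ and at $\tilde x$.

Since $f(x^\star)\ge f(\tilde x)$, it then follows that
$$\tilde f(x^\star)\ge\tilde f(\tilde x)-CdT^{-4}.$$
Apply Lemma 5 to $\tilde f$ with $r=1/(2T)$. Using $\mathbb E\max_{\mathcal X}f\le Cd$ and $\operatorname{diam}\mathcal X\le d^{3/2}$, we get
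$$\mathbb E\|x^\star-\tilde x\|\le\frac1{2T}+Cd^{3/2}\big(d^2T^{-2}+e^{-d}\big)\le\frac1T.\qquad∎$$

## Appendix C: Proofs of the Lemmas

### C.1 Proof of Lemma 1

Write $x=x_{n+1}$, $s=s_n$ and $\tau=\tau_n$. We may assume $s>0$.

By (1), $\mu_m(x)-\mu_n(x)$ has conditionally Gaussian increments whose predictable variances sum to $s^2-\sigma_m^2(x)$. Fill in each increment with an independent Brownian bridge and apply the Dambis–Dubins–Schwarz theorem. On an extended space, this gives a standard Brownian motion $\beta$, independent of $\mathcal F_n$, such that
$$\mu_m(x)-\mu_n(x)=s\beta_{t_m},\qquad t_m=1-\sigma_m^2(x)/s^2.$$
For $m>n$ we have $t_m\in[\tau,1]$ and $\sigma_m(x)=s\sqrt{1-t_m}\ge s(1-t_m)$. Therefore
$$J_n\ge s\inf_{\tau\le t\le1}X_t,\qquad X_t=\beta_t-\rho t.$$

Consider three successive events.

1. $X_\tau\ge3\sqrt\tau$. This has probability at least $\mathbb P(\mathcal N(0,1)\ge3+\rho)$.
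2. The process $X_{\tau+t}-X_\tau$ hits $1$ before $-\sqrt\tau$. Since $e^{2\rho X_t}$ is a martingale, this has probability
$$\frac{1-e^{-2\rho\sqrt\tau}}{e^{2\rho}-e^{-2\rho\sqrt\tau}}\ge c_\rho\sqrt\tau.$$
3. After hitting $1$, that process stays positive for one unit of time. This has a positive probability depending only on $\rho$.

By the strong Markov property, all three occur with probability at least $c_\rho\sqrt\tau$. They imply $\inf_{[\tau,1]}X\ge2\sqrt\tau$.

For $n=0$, the same representation gives $\mathbb E\min_m\mu_m(x_1)\ge\mathbb E\inf_{[0,1]}\beta\ge-1$. ∎

### C.2 Proof of Lemma 2

(a) The function $t^{1/q}$ is operator monotone and operator concave. It also satisfies $V^*H^{1/q}V\preceq(V^*HV)^{1/q}$ for every isometry $V$ and every $H\succeq0$ [20].

Let $\widetilde M=(\operatorname{tr}_2M^q)^{1/q}$, where $\operatorname{tr}_2$ is the partial trace over $\mathcal H_2$. Then $\|\widetilde M\|_q=\|M\|_q$.

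Fix $v$, and let $(w_j)$ be an orthonormal eigenbasis of $M_v$ with eigenvalues $\lambda_j$. Define $V_jv'=v'\otimes w_j$ and $Q_j=V_j^*M^qV_j$. Then $\sum_jQ_j=\widetilde M^q$ and $V_j^*MV_j\preceq Q_j^{1/q}$. For finitely many positive weights $\pi_j$ summing to one,
$$\sum_j\pi_j^{1-1/q}V_j^*MV_j\preceq\sum_j\pi_j(Q_j/\pi_j)^{1/q}\preceq\Big(\sum_jQ_j\Big)^{1/q}\preceq\widetilde M.$$
Evaluate at $v$, with $\pi_j\propto\lambda_j^q$ over finitely many positive eigenvalues. This gives $(\sum_j\lambda_j^q)^{1/q}\le\langle v,\widetilde Mv\rangle$. Exhausting the eigenvalues proves (a).

(b) We first prove the one-dimensional estimate
$$\int_{\mathbb R}\langle\phi(t),M\phi(t)\rangle^d\,dt\le a\|M\|_q^d,\qquad a=C\sqrt{p/d}. \tag{7}$$
Normalize $\|M\|_q=1$, and put $g(t)=\langle\phi(t),M\phi(t)\rangle\le1$. Young's convolution inequality gives $\int\langle w,\phi(t)\rangle^2dt\le\sqrt{2\pi}\|w\|^2$. By Jensen's inequality,
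$$\int g^q\le\int\langle\phi,M^q\phi\rangle\le\sqrt{2\pi}.$$
Since $1\le q\le\sqrt d$, this proves (7) for bounded $d$. So let $d$ be large, and put $\gamma=(\log d)/d$.

The set $\{g\le1-\gamma\}$ contributes at most $\sqrt{2\pi}\,e^{-\gamma(d-q)}\le\sqrt{2\pi/d}$ to (7).

Suppose its complement is nonempty. Then the two largest eigenvalues of $M$ satisfy $m_1>1-\gamma$ and
$$m_2^q\le1-m_1^q\le q\gamma\le d^{-1/4}.$$
Thus $m_2\le e^{-1/(4p)}\le1-1/(8p)$. Let $\omega(t)$ be the sine of the angle between $\phi(t)$ and the top eigenvector. Then $1-g(t)\ge\omega(t)^2/(8p)$.

The sine of the angle is a metric on lines, so
$$\omega(t)+\omega(t')\ge\big(1-e^{-(t-t')^2}\big)^{1/2}.$$
For $u\le\gamma$, any two points of $\{1-g<u\}$ therefore satisfy $1-e^{-(t-t')^2}\le32pu\le1/2$. Hence this set has diameter at most $8\sqrt{pu}$. It follows that
$$\int_{\{g>1-\gamma\}}g^d\le\int_{\{g>1-\gamma\}}e^{-d(1-g)}\le\int_0^\infty e^{-s}\,8\sqrt{ps/d}\,ds\le8\sqrt{p/d}.$$
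This proves (7).

Now induct on the number $m$ of tensor factors, keeping the exponents $d$ and $q$ fixed. The claim is that the integral over $\mathbb R^m$ is at most $a^m\|M\|_q^d$. Fix the first coordinate $t$. By induction and part (a), the integral over the other coordinates is at most
$$a^{m-1}\|M_{\phi(t)}\|_q^d\le a^{m-1}\langle\phi(t),\widetilde M\phi(t)\rangle^d.$$
Integrating in $t$ with (7) completes the induction. Take $m=d$. ∎

### C.3 Proof of Lemma 3

(a) Choose $t_0=c\delta^2$ so that $\mathbb P(\xi<t_0)\le\delta^2/4$. Splitting the mixture at $t_0$ gives
$$k(x,x')=k_0(x,x')+e^{-t_0\|x-x'\|^2/2}k_1(x,x').$$
Here $k_0$ and $k_1$ are positive semidefinite kernels with $k_0(x,x)\le\delta^2/4$ and $k_1(x,x)\le1$. After an isometric embedding of $\mathcal H$, we may therefore write
$$\Phi(x)=\Phi_0(x)\oplus\big(\phi_d(\sqrt{t_0}\,x)\otimes\Psi(x)\big),\qquad\|\Phi_0(x)\|\le\delta/2,\quad\|\Psi(x)\|\le1.$$

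Extend $B_n$ by zero, and let $M$ be its compression to the second summand. Since $0\preceq M\preceq I$ and $\operatorname{tr}M\le N$, we have $\|M\|_q\le N^{1/q}\le e$.

Let $x\in A_n(\delta)$ and $v=\phi_d(\sqrt{t_0}\,x)$. The triangle inequality and Lemma 2(a) give
$$\delta^2/4\le\langle\Psi(x),M_v\Psi(x)\rangle\le\|M_v\|_q\le\langle v,\widetilde Mv\rangle.$$
By Lemma 2(b), Markov's inequality and rescaling,
$$\operatorname{vol}A_n(\delta)\le\big(C\delta^{-3}\sqrt{p/d}\big)^d.$$

Take a maximal $\delta$-separated subset of $A_n(\delta)$. The open balls of radius $\delta/2$ around its points are disjoint and lie in $A_n(\delta/2)$. Each has volume at least $(\delta/\sqrt d)^d$. Comparing volumes proves (a).

(b) Let $m=\lceil3N/\delta^2\rceil$. By (4), there is $R\le C\log(3N/\delta^2)$ such that $k\le1/m$ at distances at least $R$.

Suppose $z_1,\dots,z_m\in A_n(\delta)$ were $R$-separated. Their Gram matrix would have norm at most $2$, and so
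$$3N\le\sum_ib_n(z_i)^2=\operatorname{tr}\Big(B_n\sum_i\Phi(z_i)\otimes\Phi(z_i)\Big)\le2N.$$
This is impossible. A maximal $R$-separated subset thus has fewer than $m$ points and gives the cover. ∎

### C.4 Proof of Lemma 4

Put $\delta_j=2^{-j}$ for $j\ge0$. Let $Z_j$ be the supremum of $|\mu_m(x)-\mu_n(x)|$ over all $0\le n<m\le N$ and all $x$ with
$$b_{n+1}(x)\ge\delta_{j+1},\qquad b_m(x)\le\delta_j.$$
An empty supremum is zero.

For fixed $x$, the indices $i$ with $b_i(x)\in(\delta_{j+1},\delta_j]$ form an interval. Indices with $b_i(x)=0$ contribute no increment to the mean. Grouping the increments by these intervals shows that
$$b_n(x)\le\delta_J\quad\Longrightarrow\quad|\mu_n(x)|\le\sum_{j\ge J}Z_j. \tag{8}$$

Fix $j$ and $n$, and condition on $\mathcal F_n$. This determines $A_{n+1}(\delta_{j+1})$. By Lemma 3(a), cover this set by at most $M_j=(C\sqrt p\,16^j)^d$ balls of radius $\delta_j$. Fix one center $z$. We bound the increment at $z$ and the oscillation around $z$ separately.

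*The center.* If a point $x$ of the ball has $b_m(x)\le\delta_j$, then $b_m(z)\le2\delta_j$. The predictable variance of $\mu_m(z)-\mu_n(z)$ is at most $b_m(z)^2$. The exponential martingale inequality gives
$$\mathbb P\big(\exists m>n:\ b_m(z)\le2\delta_j,\ |\mu_m(z)-\mu_n(z)|>\delta_jt\mid\mathcal F_n\big)\le2e^{-t^2/8}.$$

*The oscillation.* Let $g=f-\mu_n$, and let $\Omega$ be the supremum of $|g(x)-g(z)|$ over the ball. For $x$ in the ball and $m\ge n$,
$$|(\mu_m-\mu_n)(x)-(\mu_m-\mu_n)(z)|\le\mathbb E_m\Omega.$$
By (G1) and (G2), $\mathbb E_ne^{s\Omega}\le\exp(2s\delta_j\sqrt d+s^2\delta_j^2/2)$ for $s>0$. Doob's inequality for the submartingale $\exp(s\,\mathbb E_m\Omega)$ then gives
$$\mathbb P\Big(\max_{n\le m\le N}\mathbb E_m\Omega>\delta_j(2\sqrt d+t)\ \Big|\ \mathcal F_n\Big)\le e^{-t^2/2}.$$

A union bound over the centers and over $n$ yields
$$\mathbb P\big(Z_j>2\delta_j(\sqrt d+t)\big)\le3NM_je^{-t^2/8}.$$
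Take $t^2/8=\log(3NM_j)+v+j+1$, and recall that $\log N\le\sqrt d$. With probability at least $1-e^{-v}$, for all $j$,
$$Z_j\le C2^{-j}\sqrt{(j+1)\,(d\log(1+p)+v)}.$$
For $b_n(x)>0$, apply (8) with $\delta_{J+1}<b_n(x)\le\delta_J$, and use $\sum_{j\ge J}2^{-j}\sqrt{j+1}\le C2^{-J/2}$. If $b_n(x)=0$, then $\mu_n(x)=0$. ∎

### C.5 Proof of Lemma 5

Let $x^\star$ be any measurable choice of maximizer. Let $f'$ be an independent copy of $f$, and put $t=\gamma/r$. Since $f+tf'$ has the law of $\sqrt{1+t^2}\,f$,
$$\mathbb E\big[\max(f+tf')-\max f\big]\le\tfrac12t^2\,\mathbb E\max f. \tag{9}$$
Given $f$, the bracket has nonnegative conditional mean, because $f'(x^\star)$ is centered.

Suppose a point $x$ as in the statement exists. By (4), $f'(x)-f'(x^\star)$ has standard deviation at least $c_0r$. Restricting the maximum to $\{x,x^\star\}$ shows that the conditional mean of the bracket is at least
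$$\mathbb E\big[(t(f'(x)-f'(x^\star))-\gamma)_+\mid f\big]\ge c\gamma.$$
So the left side of (9) is at least $c\gamma$ times the probability in the statement. Dividing by $c\gamma$ proves the lemma. ∎
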